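\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Mixtures of Single-index Models with Peaked or Monotone Components:
Sharp Sample Sizes Far Below the Number of Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

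\begin{abstract}
We study the mixture of single-index models when the $p$ predictors are
standard normal, the index is not sparse, and the sample is too small for the
index to be estimated. We show that the unknown functions can nevertheless be
recovered in three settings. In each we find, up to constant factors, the
sample size needed for a fixed small error over compact classes on which
sliced inverse regression has a signal. If the proportions, means and
variances are analytic, the proportions are positive, and the components reach
their largest variances at distinct nondegenerate peaks, then order $p^{3/4}$
observations recover all functions and the number $k$ of components. This
order is necessary for recovering the functions when $k\ge3$. If the means are
bounded and strictly monotone, the variances are unknown constants, and
proportions may vanish, the answer is $p^{1-1/(2k)}$ for $k\ge2$, both for
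estimating the mixing law and for testing $k$ components against $2k$. If the
variance functions are strictly monotone with disjoint ranges and the
proportions are positive, it is $p^{1/2}$ for $k\ge2$. The exponents come from
new identifiability theorems, which say exactly how many moments of the index
given the response determine the model.
\end{abstract}

\section{Introduction}

A mixture of regressions describes a population made of unobserved groups,
each with its own relation between response and predictors. Huang et al.\
(2013) allowed the proportions, means and variances of the groups to be
unknown functions of one predictor; see Xiang et al.\ (2019) and Aragam and
Yang (2023) for later work. To handle a vector $\bx\in\R^p$, Xiang and Yao
(2016) introduced the mixture of single-index models (MSIM),
\begin{equation}
Y|_{\bx}\sim\sum_{j=1}^k\pi_j(\balpha^T\bx)\,
N\{m_j(\balpha^T\bx),\sigma_j^2(\balpha^T\bx)\},\qquad \|\balpha\|=1.
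\label{model}
\end{equation}
They estimate $\balpha$ by sliced inverse regression (SIR; Li, 1991) and smooth
along the estimated index. Their theory is for fixed $p$ and known $k$, and
they leave the choice of $k$ open.

The index is there to remove the curse of dimensionality, so it is natural to
ask how many predictors the model can carry. Without sparsity, SIR is
consistent only when $p/n\to0$ (Lin et al., 2018a). For one component with a
monotone link, Sawaya et al.\ (2024) reached the regime where $p/n$ tends to a
positive constant, by treating the estimated index as a predictor measured
with error. When $n=o(p)$, every estimate of $\balpha$ is nearly orthogonal to
a typical true index. Some scalar features survive in this range. Order
$\sqrt p$ observations suffice to estimate the signal strength of a linear
model with isotropic predictors (Dicker, 2014; Kong and Valiant, 2018), and to
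detect a single-index signal (Lin et al., 2018b). The published results known
to us do not recover the functions in (\ref{model}), or $k$, when $n=o(p)$.

We show that this can be done with polynomially fewer observations than
predictors, and we find the exact exponents. Throughout,
$\bx\sim N(0,I_p)$, the means and variances are bounded, and the functions
range over a compact class on which SIR has a signal. The table gives the
order of the sample size that is necessary and sufficient for a fixed small
error.

\begin{center}\small
\begin{tabular}{p{8.2cm}ccc}
\toprule
Restriction on the components & Sample size & Sharp for & Theorem\\
\midrule
Analytic functions, positive proportions, variance functions with distinct
nondegenerate peaks & $p^{3/4}$ & $k\ge3$ & \ref{thm:peak}\\[3pt]
Strictly monotone means, unknown constant variances, proportions allowed to
vanish & $p^{1-1/(2k)}$ & $k\ge2$ & \ref{thm:mono}\\[3pt]
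Strictly monotone variance functions with disjoint ranges, positive
proportions & $p^{1/2}$ & $k\ge2$ & \ref{thm:mono}\\
\bottomrule
\end{tabular}
\end{center}

In the first and third rows $k$ is unknown and is recovered with the
functions. In the second row the target is the mixing law, and the same
sample size is necessary and sufficient for testing $k$ components against
$2k$. For a fixed class and accuracy, the procedures take $O(np)$ operations.

The proofs have a statistical part and an analytic part. We first show that
the inverse moments $E\{(\balpha^T\bx)^l\mid Y\}$, $l\le r$, can be estimated
from order $p^{r/(r+1)}$ observations, and that smaller samples cannot separate
models whose inverse moments agree for $l<r$. We then determine how many
inverse moments identify the model. The answers in the three rows are $3$,
$2k-1$ and $1$. They rest on a Laplace expansion at the peak of a variance
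function, on an extremal property of Gaussian quadrature, and on a uniqueness
theorem for heat potentials.

Inverse moments are a classical tool for finding the index (Li, 1991; Cook and
Weisberg, 1991; Yin and Cook, 2003). Damian et al.\ (2024) showed that the
first one to differ from its Gaussian value governs the computational cost of
that task. Here they are used to find the functions while the index remains
unknown.

Section \ref{sec:peak} treats peaked variance functions and presents the
estimator with its general bounds. Section \ref{sec:mono} treats monotone
components. Section \ref{sec:disc} discusses limitations, and Section
\ref{sec:proofs} contains the technical conditions and all proofs.

\section{MSIM with Peaked Variance Functions}
\label{sec:peak}
\subsection{Model Definition and Identifiability}

We observe $n$ independent copies of $(\bx,Y)$, where $\bx\sim N(0,I_p)$ and
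(\ref{model}) holds. Write $Z=\balpha^T\bx$ and $v_j=\sigma_j^2$. Let
$\phi(y|m,v)$ be the $N(m,v)$ density, and let $\phi$ and $\Phi$ be the
standard normal density and distribution function.

By a \emph{model} we mean a list $\theta=(\pi_j,m_j,v_j)_{j\le k}$ of
continuous functions on $\R$ such that $\pi_j\ge0$, $\sum_j\pi_j=1$, and
$m_j$, $v_j$, $1/v_j$ are bounded. A model does not involve $p$ or $\balpha$.
Its \emph{reflection} is $\theta^-(z)=\theta(-z)$. The pairs
$(\theta,\balpha)$ and $(\theta^-,-\balpha)$ give the same data, so we
estimate $\theta$ up to reflection.

Let $h_0=1,h_1(z)=z,h_2,\ldots$ be the Hermite polynomials, orthonormal under
$\phi$, and put
\[
a_l^\theta(y)=E_\theta\{h_l(Z)\one(Y\le y)\}.
\]
Two models \emph{agree to order $r$} if they have the same functions
$a_0,\ldots,a_r$. Equivalently, they give the same law of $Y$ and the same
$E(Z^l\mid Y)$ for $l\le r$. We say that SIR \emph{has a signal} if
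$a_1^\theta\not\equiv0$.

\begin{thm}
\label{thm:idenpeak}
Call a model peaked if (i) $\pi_j$, $m_j$ and $v_j$ are real analytic on $\R$
and $\pi_j>0$; (ii) for each $j$ there are $z_j\in\R$ and $c>0$ with
$v_j(z_j)-v_j(z)\ge c\min\{1,(z-z_j)^2\}$ for all $z$; (iii) the pairs
$(m_j(z_j),v_j(z_j))$, $j=1,\ldots,k$, are distinct.
\begin{enumerate}[(a)]
\item Two peaked models that agree to order $3$ have the same number of
components and, up to relabeling, the same functions.
\item For every $k\ge3$ there are two peaked models with $k$ components and a
SIR signal that agree to order $2$, but differ even after relabeling and
reflection.
\end{enumerate}
\end{thm}

No shape is imposed on the means or proportions, and the component curves may
cross or touch. The number of moments does not grow with $k$.

\subsection{Estimation Procedure and Asymptotic Properties}

When $n=o(p)$, the correlation $\rho$ between a SIR estimate and the true index
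is of order $(n/p)^{1/2}$. Using the estimate in place of $\balpha$ multiplies
$a_l$ by exactly $\rho^l$. Although $\rho$ is small, it can be estimated with
small relative error, and the factor can be divided out. The idea of correcting
for an inconsistent index estimate is due to Bellec (2022) and Sawaya et al.\
(2024).

\subsubsection{Computing Algorithm}
\label{sec:alg}

Fix an order $r\ge1$, a finite set $\cY$ of slice boundaries and a finite set
of candidate models. For an array $a=\{a_l(y)\}$ let
$\|a\|=\max_{0\le l\le r,\,y\in\cY}|a_l(y)|$. Split the sample into three parts
$S_1,S_2,S_3$ of size $N=\lfloor n/3\rfloor$.

\medskip\noindent
\textbf{Step 1: Find a weakly informative direction.}\\
For $y\in\cY$ and $t=1,2$, compute
$\hat\bb_t(y)=N^{-1}\sum_{i\in S_t}\one(Y_i\le y)\bx_i$. Let $\hat y$ maximize
$\hat\bb_1(y)^T\hat\bb_2(y)$, and put
\[
\hat\balpha=\frac{\hat\bb_1(\hat y)}{\|\hat\bb_1(\hat y)\|},\qquad
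\hat\rho=\frac{\{\hat\bb_1(\hat y)^T\hat\bb_2(\hat y)\}^{1/2}}
{\|\hat\bb_1(\hat y)\|}.
\]
If the maximum is not positive, take any unit vector and $\hat\rho=1$.

\medskip\noindent
\textbf{Step 2: Estimate the inverse moments.}\\
For $0\le l\le r$ and $y\in\cY$, compute
\[
\hat a_l(y)=\frac{1}{N\hat\rho^{\,l}}\sum_{i\in S_3}
h_l(\hat\balpha^T\bx_i)\one(Y_i\le y).
\]

\noindent
\textbf{Step 3: Match the moments.}\\
Return a candidate $\hat\theta$ that minimizes $\|\hat a-a^\theta\|$.

\medskip
The slices and candidates will depend on the class of models and on the desired
accuracy, but not on $n$ or $p$. The cost is therefore $O(np)$.

\subsubsection{Asymptotic Properties}

The first result holds without any shape or analyticity restriction.

\begin{thm}
\label{thm:general}
Let $\bx\sim N(0,I_p)$ and $r\ge1$.
\begin{enumerate}[(a)]
\item Fix $\cY$ and $\eta>0$. As $n/p^{r/(r+1)}\to\infty$,
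\[
\min\{\|\hat a-a^\theta\|,\|\hat a-a^{\theta^-}\|\}\to0
\]
in probability, uniformly over $\balpha$ and over models with
$\max_{y\in\cY}|a_1^\theta(y)|\ge\eta$.
\item Suppose that $\theta$ and $\tilde\theta$ agree to order $r-1$ and have
all variances in $[1,3/2]$. Let $\balpha$ be uniform on the unit sphere. The
total variation distance between the two marginal laws of the sample is at most
\[
C\,n^{1/2}\Big(\frac{n+\sqrt p}{p}\Big)^{r/2}.
\]
\item Let $\theta$ be any known model, and let $\balpha$ be uniform on the unit
sphere. Every unit vector $\tilde\balpha$ computed from the sample satisfies
$E|\tilde\balpha^T\balpha|\le C\{(n+\sqrt p)/p\}^{1/2}$.
\end{enumerate}
The constants $C$ do not depend on $n$ or $p$.
\end{thm}

For $H\ge1$, let $\cA(H)$ be the class of peaked models with a SIR signal in
which all defining bounds hold with the constant $H$. The exact conditions are
(C1)--(C4) in Section \ref{sec:proofs}. The number of components is not fixed
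in this class. Let $\Delta(\theta,\tilde\theta)=\infty$ if the two numbers of
components differ, and otherwise let
\[
\Delta(\theta,\tilde\theta)=\min\ \max_j\sup_{|z|\le H}
\big\{|\pi_j-\tilde\pi_j|+|m_j-\tilde m_j|+|v_j-\tilde v_j|\big\}(z),
\]
with the minimum over relabeling and reflection of $\tilde\theta$.

For a class $\cT$ and a given loss, let $n^*(\cT,\eps,p)$ be the least $n$ for
which some estimator has loss at most $\eps$ with probability at least $0.9$,
for every $\theta\in\cT$ and every unit vector $\balpha\in\R^p$. We write
$\asymp$ for equality up to positive factors that do not depend on $p$.

\begin{thm}
\label{thm:peak}
Let $\bx\sim N(0,I_p)$, and use the loss $\Delta$ on the peaked class $\cA(H)$.
For every $H$ and $\eps>0$, the algorithm with $r=3$ and suitable slices and
candidates satisfies
\[
\sup_{\theta\in\cA(H),\,\balpha}P\{\Delta(\hat\theta,\theta)>\eps\}\to0
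\qquad\text{as }n/p^{3/4}\to\infty.
\]
In particular, it selects the number of components consistently. For all
sufficiently large $H$ and sufficiently small $\eps$,
\[
n^*(\cA(H),\eps,p)\asymp p^{3/4}.
\]
The same holds for the subclass with a known number $k\ge3$ of components.
\end{thm}

\noindent\textbf{Remark 1.} If $p^{3/4}\ll n\ll p$, all $3k-1$ free functions
of a model in $\cA(H)$ are estimated consistently, while Theorem
\ref{thm:general}(c) shows that the index on which they act cannot be
estimated.

\medskip\noindent\textbf{Remark 2.} Analyticity alone would not give this
result. Take $k=2$, $m_j=j$, $v_j=1$ and $\pi_1(z)=1/2+(\sin z)/4\pm g(z)$,
where $g$ is a small nonzero trigonometric polynomial orthogonal to
$h_0,\ldots,h_{r-1}$. These two models agree to order $r-1$. By Theorem
\ref{thm:general}(b), separating them takes at least order $p^{r/(r+1)}$
observations, and $r$ is arbitrary. It is the variation of the variances that
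keeps the exponent at $3/4$.

\section{MSIM with Monotone Component Functions}
\label{sec:mono}
\subsection{Model Definition and Identifiability}

We now replace analyticity by monotonicity. Let $\mathcal C$ be the latent
label, so that $P(\mathcal C=j\mid Z)=\pi_j(Z)$. Put
\[
U=(m_{\mathcal C}(Z),v_{\mathcal C}(Z)),
\]
and call the law $G_\theta$ of $(Z,U)$ the \emph{mixing law}. It records which
components are present at each value of the index, and in what proportions. It
remains meaningful when curves meet or proportions vanish.

\begin{thm}
\label{thm:idenmono}
Let $\theta$ have strictly monotone means, each increasing or decreasing, and
constant variances. Suppose that at most $q$ components share any one
variance.
\begin{enumerate}[(a)]
\item Let $\tilde\theta$ be any model with constant variances. It may have any
number of components, and its means need not be monotone. If it agrees with
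$\theta$ to order $2q-1$, then $G_{\tilde\theta}=G_\theta$.
\item For every $k\ge2$ and $1\le q\le k$ there are two models
$\theta,\tilde\theta$ with $k$ components, both satisfying the hypothesis and
having a SIR signal, that agree to order $2q-2$ while
$G_\theta\notin\{G_{\tilde\theta},G_{\tilde\theta^-}\}$.
\end{enumerate}
\end{thm}

In the classical moment problem, $2q$ moments are needed to certify that a law
has $q$ atoms (Lindsay, 1989). Part (a) saves one because the law of $Z$ is
known. That same constraint is the obstacle in part (b), where both models must
have an exactly normal index.

\begin{thm}
\label{thm:idenvar}
Consider models in which (i) $\pi_j>0$; (ii) the variance functions are
strictly monotone, with $|v_j(z)-v_j(z')|\ge c|\Phi(z)-\Phi(z')|$ for some
$c>0$; (iii) the ranges of $v_1,\ldots,v_k$ are disjoint.
\begin{enumerate}[(a)]
\item Two such models that agree to order $1$ have the same number of
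components and, up to relabeling, the same functions. Every such model has a
SIR signal.
\item For every $k\ge2$ there are two such models with $k$ components that
agree to order $0$, but differ even after relabeling and reflection.
\end{enumerate}
\end{thm}

In Theorem \ref{thm:idenvar} the means are arbitrary bounded continuous
functions. The law of $Y$ and the SIR curve $E(Z\mid Y)$ determine all of them.

\subsection{Estimation Procedure and Asymptotic Properties}

We use the algorithm of Section \ref{sec:alg} again. Let $\cM_{k,q}(H)$ be the
class of $k$-component models as in Theorem \ref{thm:idenmono} that have a SIR
signal, and let $\cV(H)$ be the class of models as in Theorem
\ref{thm:idenvar}. In both, the functions are Lipschitz and the defining bounds
hold with the constant $H$; see Section \ref{sec:proofs}. The class
$\cM_{k,k}(H)$ requires no separation between components. On $\cM_{k,q}(H)$ we
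use the loss
\[
W(\theta,\tilde\theta)=\min\{W_1(G_\theta,G_{\tilde\theta}),
W_1(G_\theta,G_{\tilde\theta^-})\},
\]
where $W_1$ is the Wasserstein distance.

\begin{thm}
\label{thm:mono}
Let $\bx\sim N(0,I_p)$, $k\ge2$, $1\le q\le k$ and $K\ge2k$. For all
sufficiently large $H$ and then all sufficiently small $\eps$, the following
hold.
\begin{enumerate}[(a)]
\item For monotone means and constant variances, with the loss $W$,
\[
n^*(\cM_{k,q}(H),\eps,p)\asymp p^{1-1/(2q)}.
\]
\item The least sample size for testing
\[
\theta\in\cM_{k,k}(H)\quad\text{against}\quad
\theta\in\cM_{K,K}(H),\ \ W(\theta,\cM_{k,k}(H))\ge\eps,
\]
with both error probabilities at most $0.1$ for every $\balpha$, is of exact
order $p^{1-1/(2k)}$.
\item For monotone variances with disjoint ranges, with the loss $\Delta$,
\[
n^*(\cV(H),\eps,p)\asymp p^{1/2}.
\]
The same holds for the subclass with exactly $k$ components.
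\end{enumerate}
The upper bounds hold for every $H$ and $\eps>0$, and the error probabilities
tend to zero uniformly when $n$ is of larger order than stated.
\end{thm}

\noindent\textbf{Remark 3.} The exponent in (a) depends only on how many groups
can share a variance. Two groups with a common variance need order $p^{3/4}$
observations and three need $p^{5/6}$, whereas any number of groups with
separated variances need $p^{1/2}$. The case $k=1$ is different, because one
increasing link with known noise can be recovered from unpaired data (Rigollet
and Weed, 2019).

\section{Discussion}
\label{sec:disc}

In the three settings above, the functions of an MSIM are polynomially easier
to estimate than its index. The results concern the dependence on $p$ at a
fixed accuracy. The constants in the upper bounds come from compactness, and we
give no rate in $\eps$. Since the proofs use Gaussian deconvolution and
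analytic continuation, these constants may be very large, and we make no claim
about practical performance. The predictors are assumed normal with known
covariance.

Some exponents remain open. For peaked models with $k\le2$ we prove only the
upper bound. For $q\ge3$, the lower bound in Theorem \ref{thm:mono}(a) uses
proportions that vanish on intervals and means of both directions, and so does
the lower bound in (b) for $k\ge3$. The exponent may be smaller if all means
increase or all proportions are positive. We have not treated the second model
of Xiang and Yao (2016), in which every component has its own slope vector.

\section{Proofs}
\label{sec:proofs}

\noindent\textbf{Technical Conditions:}
\begin{enumerate}[({C}1)]
\item All $\pi_j$, $m_j$, $v_j$ are $H$-Lipschitz, $|m_j|\le H$ and
$1/H\le v_j\le H$.
\item $\sup_y|a_1^\theta(y)|\ge1/H$.
\item $\pi_j\ge1/H$ for all $j$. In particular, $k\le H$.
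\item All $\pi_j$, $m_j$, $v_j$ extend to holomorphic functions bounded by $H$
on $|\operatorname{Im}z|<1/H$. There are $z_j\in[-H,H]$ with
$v_j(z_j)-v_j(z)\ge\min\{1,(z-z_j)^2\}/H$ for real $z$, and the pairs
$(m_j(z_j),v_j(z_j))$ are at least $1/H$ apart.
\item The $v_j$ are constant, and among any $q+1$ of them two differ by at
least $1/H$. Also $|m_j(z)-m_j(z')|\ge|\Phi(z)-\Phi(z')|/H$ for all $z,z'$.
\item For all $z,z'$, $|v_j(z)-v_j(z')|\ge|\Phi(z)-\Phi(z')|/H$, and
$v_j(z)\le v_{j+1}(z')$ when $j<k$.
\end{enumerate}

The class $\cA(H)$ is defined by (C1)--(C4). The class $\cM_{k,q}(H)$ consists
of the $k$-component models satisfying (C1), (C2) and (C5). The class $\cV(H)$
is defined by (C1), (C3) and (C6). Each is closed under reflection.

Say that models converge if $k$ is eventually constant and the functions
converge locally uniformly. Under (C1), dominated convergence shows that
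$a_l^\theta(y)$ is continuous in $\theta$, uniformly in $y$, and that $W$ is
continuous. So is $\Delta$. The theorems of Arzel\`a--Ascoli and Montel then
show that the three classes are compact.

We use Mehler's identity: if $Z$ and $Z'$ are jointly standard normal with
correlation $\rho$, then
\begin{equation}
E\{h_l(Z')\mid Z\}=\rho^lh_l(Z).
\label{mehler}
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{thm:idenpeak}.}\\
(a) As in Teicher (1963), we remove components one at a time, in order of their
tails. Agreement to order $3$ means that the functions
\begin{equation}
M_l(t)=E(Z^le^{tY})=\sum_j\int z^l\pi_j(z)\phi(z)
e^{tm_j(z)+t^2v_j(z)/2}\,dz,\qquad 0\le l\le3,
\label{mgf}
\end{equation}
are the same for the two models.

Consider one component $(\pi,m,v)$ with peak $z_*$. Put $f=\pi\phi$,
$m_*=m(z_*)$ and $v_*=v(z_*)$. For $t\ge1$, the substitution $z=z_*+\zeta/t$
gives
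\begin{equation}
\int\{t(z-z_*)\}^lf(z)e^{tm(z)+t^2v(z)/2}\,dz
=t^{-1}e^{tm_*+t^2v_*/2}\int\zeta^le^{L_t(\zeta)}\,d\zeta,
\label{laplace}
\end{equation}
where
\[
L_t(\zeta)=\log f(z_*+\zeta/t)+t\{m(z_*+\zeta/t)-m_*\}
+\tfrac12t^2\{v(z_*+\zeta/t)-v_*\}.
\]
By (ii) and the boundedness of $m$, the region $|\zeta|>t$ contributes
$O(e^{-c't^2})$ to the last integral in (\ref{laplace}), for some $c'>0$. On
$|\zeta|\le t$ we have
\begin{equation}
L_t(\zeta)\le C|\zeta|-c\zeta^2/2.
\label{dominate}
\end{equation}
Since $v'(z_*)=0$, Taylor's theorem gives, on the same region and for each
$d\ge0$,
\begin{equation}
L_t(\zeta)=\sum_{i=0}^dt^{-i}\zeta^iP_i(\zeta)
+O\{t^{-d-1}(1+|\zeta|)^{d+3}\},
\label{taylor}
\end{equation}
with the polynomials of degree at most two
\[
P_i(\zeta)=\frac{(\log f)^{(i)}(z_*)}{i!}
+\frac{m^{(i+1)}(z_*)}{(i+1)!}\,\zeta
+\frac{v^{(i+2)}(z_*)}{2(i+2)!}\,\zeta^2.
\]
The coefficient of $\zeta^2$ in $P_0$ is negative, and
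$\int\zeta^le^{L_t}\to\int\zeta^le^{P_0}$ as $t\to\infty$.

By (iii), each model has a unique component whose pair $(v_*,m_*)$ is
lexicographically largest. Call it the leading component. By (\ref{laplace}),
the other terms of (\ref{mgf}) are $O(e^{-c''t})$ times its factor
$e^{tm_*+t^2v_*/2}$, for some $c''>0$. Hence
\[
\log M_0(t)=t^2v_*/2+tm_*+O(\log t),\qquad M_1(t)/M_0(t)\to z_*.
\]
The two leading components therefore have the same $v_*$, $m_*$ and $z_*$.
Marking the second model by a tilde, we obtain
\begin{equation}
\int\zeta^l\big(e^{L_t}-e^{\tilde L_t}\big)\,d\zeta=o(t^{-d})
\qquad\text{for }0\le l\le3\text{ and every }d\ge0.
\label{flat}
\end{equation}

With $d=0$, this says that the Gaussian functions $e^{P_0}$ and
$e^{\tilde P_0}$ have the same mass, mean and variance. Thus $P_0=\tilde P_0$.
Suppose that $P_i=\tilde P_i$ for $i<d$, where $d\ge1$, and let
$R=P_d-\tilde P_d$. Multiply (\ref{flat}) by $t^d$ and let $t\to\infty$.
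Dominated convergence applies by (\ref{dominate}) and (\ref{taylor}), and gives
\[
\int Q(\zeta)\,\zeta^dR(\zeta)e^{P_0(\zeta)}\,d\zeta=0
\qquad\text{for every polynomial }Q\text{ of degree at most }3.
\]
Choose $Q=R$ if $d$ is even and $Q=\zeta R$ if $d$ is odd. The integrand is
then nonnegative, so $R=0$.

By induction, the leading components have the same Taylor series at $z_*$. By
analyticity they are equal on $\R$. Subtract them from (\ref{mgf}) and repeat;
the argument did not use $\sum_j\pi_j=1$. The two lists end together, because a
nonempty list has $M_0>0$.

(b) Let $g(z)=e^{-2}\sin z-\frac12e^{-1/2}\sin2z$. It is odd, $|g|\le1/2$, and
$E\{Zg(Z)\}=Eg'(Z)=0$. Define $\theta$ by
\[
\pi_1=\frac{1+g}{k},\qquad \pi_2=\frac{1-g}{k},\qquad
\pi_j=\frac1k\quad(j\ge3),
\]
\[
m_j=j\quad(j<k),\qquad m_k=k+\Phi,\qquad
v_j(z)=\frac32-\int_0^zs\,\pi_j(s)\phi(s)\,ds.
\]
This model is peaked with $z_j=0$, and its variances lie in $[1,3/2]$. Let
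$\tilde\theta$ be obtained by replacing $g$ with $-g$. This reflects components
1 and 2 and leaves the others unchanged, so $M_0$ and $M_2$ do not change.

Since $E\{Z\pi_j(Z)\}=0$, we have $v_j(-\infty)=v_j(\infty)$. Therefore
\[
\int z\pi_j(z)\phi(z)e^{t^2v_j(z)/2}\,dz=-\int v_j'(z)e^{t^2v_j(z)/2}\,dz=0.
\]
Components 1 and 2 have constant means, so they contribute nothing to $M_1$ in
either model. The models thus agree to order $2$. They have a SIR signal,
because $E(ZY)=E\{Z\Phi(Z)\}/k>0$. The increasing mean $m_k$ fixes the
orientation, the means fix the labels, and $\pi_1\ne\tilde\pi_1$. Hence
$\Delta(\theta,\tilde\theta)>0$. Both models belong to $\cA(H)$ for large $H$.
\qed

\medskip
The next lemma shows that two independent draws from the posterior of the index
have a correlation of order at most $(n+\sqrt p)/p$. This is the square of the
bound for an estimator, and the sharp exponents depend on it.

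\begin{lem}
\label{lem:post}
Let $\balpha$ have the uniform law $\nu$ on the unit sphere of $\R^p$. Given
$\balpha=\bu$, let the data $\cD$ have a density $\ell_{\bu}$, where
$\int\sup_{\bu}\ell_{\bu}\le C_0^n$. Put $s=n+\sqrt p$. Let $\tilde\balpha$ be
a unit vector depending on $\cD$, and let $\balpha_1,\balpha_2$ be independent
draws from the posterior. Then, for $r\ge1$,
\[
E|\tilde\balpha^T\balpha|\le C(s/p)^{1/2},\qquad
E|\balpha_1^T\balpha_2|^r\le C(s/p)^r,
\]
where $C$ depends only on $C_0$ and $r$.
\end{lem}

\begin{proof}
We use two known facts. First, subsets $A,B$ of the sphere at distance at least
$\delta$ satisfy $\nu(A)\nu(B)\le e^{-p\delta^2/4}$. This follows from the
Brunn--Minkowski inequality applied to the cones over $A$ and $B$
(Arias-de-Reyna et al., 1998). Second, let $A^\delta$ denote the closed
$\delta$-neighborhood of $A$. If $\Pi(A)\le\nu(A^\delta)+\epsilon$ for all
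closed $A$, then $\Pi$ and $\nu$ have a coupling under which the distance
exceeds $\delta$ with probability at most $\epsilon$ (Strassen, 1965).

The posterior $\Pi$ has density $\ell_{\bu}/\bar\ell$ with respect to $\nu$,
where $\bar\ell=\int\ell_{\bu}\,d\nu$. We have
\[
E\int(\ell_{\bu}/\bar\ell)^2\,d\nu
=\int\frac{\int\ell_{\bu}^2\,d\nu}{\bar\ell}
\le\int\sup_{\bu}\ell_{\bu}\le C_0^n.
\]
By the inequalities of Markov and Cauchy--Schwarz, outside an event of
probability $e^{-s}$ we have $\Pi(A)^2\le e^{C_1s}\nu(A)$ for all $A$. Fix such
data, and put $\delta^2=4(C_1+3)s/p$. If $\Pi(A)\ge e^{-s}$, then
$\nu(A)\ge e^{-(C_1+2)s}$, and so $\nu(A^\delta)\ge1-e^{-s}$. Thus
$\Pi(A)\le\nu(A^\delta)+e^{-s}$ for every closed $A$.

We can therefore take independent pairs $(\balpha_i,\bxi_i)$, $i=1,2$, with
$\balpha_i\sim\Pi$, $\bxi_i\sim\nu$ and
$P(\|\balpha_i-\bxi_i\|>\delta)\le e^{-s}$. Write
\[
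\balpha_1^T\balpha_2=\bxi_1^T\balpha_2+(\balpha_1-\bxi_1)^T\bxi_2
+(\balpha_1-\bxi_1)^T(\balpha_2-\bxi_2).
\]
Each of the first two terms pairs a uniform vector with an independent bounded
vector, so its $r$th absolute moment is at most $Cp^{-r/2}$. That of the third
is at most $\delta^{2r}+Ce^{-s}$. Since $e^{-s}\le Cp^{-r/2}\le C(s/p)^r$, the
second claim follows. The first follows in the same way from
$|\tilde\balpha^T\balpha_1|\le|\tilde\balpha^T\bxi_1|+\|\balpha_1-\bxi_1\|$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:general}.}\\
(a) The assumption implies $n\to\infty$, $\sqrt p/n\to0$ and
$(1+p/n)^r/n\to0$. The part of $\bx$ orthogonal to $\balpha$ is independent of
$(Z,Y)$. Hence $E\hat\bb_t(y)=a_1(y)\balpha$. Also $|a_l(y)|\le1$, and the
covariance matrix of $\hat\bb_t(y)$ is at most $I_p/N$. It follows that
\[
E(\hat\bb_1^T\balpha-a_1)^2\le\frac1N,\qquad
E(\hat\bb_1^T\hat\bb_2-a_1^2)^2\le\frac2N+\frac p{N^2},\qquad
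E\|\hat\bb_1\|^2\le1+\frac pN
\]
at each of the finitely many $y\in\cY$. Therefore
$a_1(\hat y)^2\ge\eta^2-o_p(1)$. With $\rho=\hat\balpha^T\balpha$, we obtain
\[
\frac{\rho}{\hat\rho}
=\frac{\hat\bb_1(\hat y)^T\balpha}{\{\hat\bb_1(\hat y)^T\hat\bb_2(\hat y)\}^{1/2}}
=\operatorname{sign}a_1(\hat y)+o_p(1),\qquad
\hat\rho^{-2}=O_p(1+p/n).
\]
Condition on the first two parts of the sample. By (\ref{mehler}),
$\hat a_l(y)$ has mean $(\rho/\hat\rho)^la_l(y)$. Its variance is at most
$\hat\rho^{-2l}/N=o_p(1)$. Since $a_l^{\theta^-}=(-1)^la_l^\theta$, the claim
follows. All bounds used are uniform.

(b) Let $f_0(y|z)$ and $f_1(y|z)$ be the conditional densities of $Y$ in the
two models. Put $D=f_1-f_0$ and $f_t=f_0+tD$ for $0\le t\le1$. Let $B$ bound
the absolute means. Let $\underline f(y)$ and $\overline f(y)$ be the minimum
and maximum of $\phi(y|m,v)$ over $|m|\le B$ and $1\le v\le3/2$. Then
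$\underline f\le f_t\le\overline f$. Put $\tau=\int\underline f>0$. Because
$3/2<2$, we have $\int\overline f^{\,2}/\underline f<\infty$.

With respect to the normal law of the predictors and Lebesgue measure for the
responses, the marginal density of the sample under $f_t$ is
\[
\Lambda_t=\int\prod_{i=1}^nf_t(y_i|\bu^T\bx_i)\,d\nu(\bu).
\]
It suffices to bound $\|\partial_t\Lambda_t\|_1$ uniformly in $t$. Fix $t$ and
write $f_t=\underline f+A$, where $A\ge0$. Expanding the product gives
\begin{equation}
\partial_t\Lambda_t=\sum_{S\subset\{1,\ldots,n\}}\int
\prod_{i\notin S}A(y_i|\bu^T\bx_i)\prod_{i\in S}\underline f(y_i)\;
\sum_{i\in S}\frac{D(y_i|\bu^T\bx_i)}{\underline f(y_i)}\,d\nu(\bu).
\label{split}
\end{equation}

Consider the enlarged experiment, a form of Doeblin's splitting, that also
reveals the set $S$ of observations drawn from the part $\underline f$. Let
$\cD$ consist of $S$ and the observations outside $S$. Given $\cD$ and
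$\balpha$, the observations in $S$ are independent with law
$N(0,I_p)\otimes(\underline f/\tau)$. This law does not involve $\balpha$, so
the posterior $\Pi$ depends on $\cD$ alone. The triangle inequality over $S$ in
(\ref{split}) gives
\[
\|\partial_t\Lambda_t\|_1\le E\Big|\sum_{i\in S}T_i\Big|,\qquad
T_i=\int\frac{D(Y_i|\bu^T\bx_i)}{\underline f(Y_i)}\,d\Pi(\bu).
\]
Given $\cD$, the $T_i$ are independent. They have mean zero because
$\int D(y|z)\,dy=0$. The Hermite coefficients $D_l(y)=E\{h_l(Z)D(y|Z)\}$ vanish
for $l<r$. By (\ref{mehler}) and Parseval's identity,
\begin{align*}
E(T_i^2\mid\cD)
&=\frac1\tau\iint\sum_{l\ge r}(\bu_1^T\bu_2)^l
\int\frac{D_l(y)^2}{\underline f(y)}\,dy\;d\Pi(\bu_1)\,d\Pi(\bu_2)\\
&\le C\iint|\bu_1^T\bu_2|^r\,d\Pi(\bu_1)\,d\Pi(\bu_2).
\end{align*}
Lemma \ref{lem:post} applies to $\cD$ with $C_0=\tau+\int\overline f$. Hence
$\|\partial_t\Lambda_t\|_1^2\le Cn\{(n+\sqrt p)/p\}^r$, as required.

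(c) Apply Lemma \ref{lem:post} to the whole sample, with
$C_0=\int\sup_zf(y|z)\,dy<\infty$, where $f$ is the conditional density under
$\theta$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:peak}.}\\
We state the two arguments in general, since they are needed again.

\emph{Upper bound.} Let $\cT_0\subset\cT$ be compact classes, closed under
reflection, in which every model has a SIR signal. Let $d$ be one of the two
losses. Suppose that $d(\theta,\tilde\theta)=0$ whenever $\theta\in\cT_0$ and
$\tilde\theta\in\cT$ agree to order $r$.

The set of pairs in $\cT_0\times\cT$ with $d\ge\eps$ is compact. Each such pair
differs in some $a_l(y)$ with $l\le r$, and this is an open condition. So is
$a_1^\theta(y)\ne0$. Finite subcovers give a finite set $\cY$ and $\eta>0$ such
that $\max_{y\in\cY}|a_1^\theta(y)|\ge\eta$ on $\cT$, and
\begin{equation}
\theta\in\cT_0,\quad\tilde\theta\in\cT,\quad d(\theta,\tilde\theta)\ge\eps
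\quad\Longrightarrow\quad\|a^\theta-a^{\tilde\theta}\|\ge4\eta.
\label{gap}
\end{equation}
Choose finitely many candidates in $\cT_0$ whose arrays form an $\eta$-net of
$\{a^\theta:\theta\in\cT_0\}$.

Let $n/p^{r/(r+1)}\to\infty$. By Theorem \ref{thm:general}(a), with probability
tending to one uniformly over $\cT$, the array $\hat a$ is within $\eta$ of
$a^\theta$ or of $a^{\theta^-}$. On this event there are two conclusions. If
$\theta\in\cT_0$, then $\|\hat a-a^{\hat\theta}\|\le2\eta$, and
$d(\hat\theta,\theta)<\eps$ by (\ref{gap}). If $d(\theta,\cT_0)\ge\eps$, then
$\|\hat a-a^{\hat\theta}\|\ge3\eta$, again by (\ref{gap}).

\emph{Lower bound.} Suppose that two models in the class have variances in
$[1,3/2]$, agree to order $r-1$, and are more than $2\eps$ apart. The losses
satisfy the triangle inequality. An estimator as in the definition of $n^*$
would therefore force the total variation distance in Theorem
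\ref{thm:general}(b) to be at least $0.8$. However, if $n\le cp^{r/(r+1)}$,
then
\[
n\Big(\frac{n+\sqrt p}{p}\Big)^r\le2^r\Big(\frac{n^{r+1}}{p^r}
+\frac{n}{p^{r/2}}\Big)\le2^r(c^{r+1}+c).
\]
For small $c$ the distance is below $0.8$, so $n^*>cp^{r/(r+1)}$.

Take $r=3$, $d=\Delta$ and $\cT_0=\cT=\cA(H)$. Theorem \ref{thm:idenpeak}(a)
and the pair constructed for Theorem \ref{thm:idenpeak}(b) complete the proof.
\qed

\medskip
A normal mixture over both mean and variance does not in general determine its
mixing measure. The next lemma gives two cases in which it does.
Identifiability of normal mixtures along curves was studied by Bruni and Koch
(1985); we prove the version that we need.

\begin{lem}
\label{lem:heat}
Let $\mu$ be a finite signed measure with compact support
$\Gamma\subset\R\times(0,\infty)$, such that
$\int\phi(y|m,v)\,\mu(dm,dv)=0$ for all $y$. Put
$\Gamma_w=\{m:(m,w)\in\Gamma\}$. Then $\mu=0$ in each of the following cases.
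\begin{enumerate}[(i)]
\item For Lebesgue almost every $w$, $\Gamma_w$ has at most one point.
\item For Lebesgue almost every $w$, $\Gamma_w$ has at most two points, and the
$v$-marginal of $|\mu|$ has a bounded density.
\end{enumerate}
\end{lem}

\begin{proof}
Let $|m|\le B$ on $\Gamma$, and define the heat potential
\[
V(y,w)=\int_{v>w}\phi(y|m,v-w)\,\mu(dm,dv).
\]
Then $\|V(\cdot,w)\|_1\le|\mu|(\Gamma)$ for every $w$, and
\begin{equation}
\partial_wV+\tfrac12\partial_y^2V=-\mu
\label{heat}
\end{equation}
as distributions. It suffices to prove that $V=0$ almost everywhere.

By assumption, the entire function $\int e^{i\lambda m-\lambda^2v/2}\,d\mu$ of
$\lambda$ vanishes. The Fourier transform of $V(\cdot,w)$ therefore has two
expressions,
\[
\int_{v>w}e^{i\lambda m-\lambda^2(v-w)/2}\,d\mu
=-\int_{v\le w}e^{i\lambda m-\lambda^2(v-w)/2}\,d\mu,\qquad
\lambda\in\mathbb C.
\]
Use the first when $\operatorname{Re}\lambda^2\ge0$ and the second otherwise.
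In both cases the modulus is at most
$|\mu|(\Gamma)e^{B|\operatorname{Im}\lambda|}$. By the Paley--Wiener--Schwartz
theorem, $V(\cdot,w)$ is supported in $[-B,B]$.

Next, $V(\cdot,w)$ is real analytic outside $\Gamma_w$. Indeed, let
$y_0\notin\Gamma_w$. By compactness there is $\delta>0$ such that
$|m-y_0|\ge2\delta$ for all points of $\Gamma$ with $0\le v-w\le\delta$. For
these points and complex $y$ with $|y-y_0|\le\delta/2$, we have
$\operatorname{Re}(y-m)^2\ge2\delta^2$. The integrand defining $V$ is thus
uniformly bounded and holomorphic in this disc. Combining the two facts,
\begin{equation}
V(y,w)=0\quad\text{whenever }y\text{ lies outside the convex hull of }\Gamma_w.
\label{hull}
\end{equation}
This settles case (i).

In case (ii), the range $0<v-w<\delta$ contributes $O(\sqrt\delta)$ to $V$,
uniformly in $(y,w)$. Hence $V$ is continuous, and it has compact support by
(\ref{hull}). If $\Gamma_w$ has at most two points, they are endpoints of its
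convex hull, and $V$ vanishes at them. Such points have full $|\mu|$-measure,
so they are dense in $\Gamma$. Thus $V=0$ on $\Gamma$.

If $e^wV(y,w)$ had a positive maximum, it would be attained outside $\Gamma$,
where $V$ is smooth. At that point $\partial_wV=-V<0$ and $\partial_y^2V\le0$,
contradicting (\ref{heat}). The same argument applies to $-V$, so $V=0$.
\end{proof}

For two models $\theta$ and $\tilde\theta$, define the signed measures
\[
\mu_l(A)=E_\theta\{Z^l\one(U\in A)\}-E_{\tilde\theta}\{Z^l\one(U\in A)\}.
\]
The models agree to order $r$ exactly when $\int\phi(y|m,v)\,d\mu_l\equiv0$ for
all $l\le r$.

We also need a construction. Let $b$ be the symmetric triangular density on
$[0,1]$. For $i=1,\ldots,2q$ put
\[
I_i=[2i,2i+1],\qquad c_i=\kappa\binom{2q-1}{i-1},\qquad f_i(z)=c_i\,b(z-2i),
\]
where $\kappa>0$ is so small that $\sum_if_i\le\phi$. The function
$\sum_i(-1)^if_i$ is a finite difference of order $2q-1$. It therefore
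annihilates all polynomials of degree at most $2q-2$. The next lemma splits
this relation into a continuum of relations on $2q$ points. Moving the points
by a differential equation is in the spirit of the construction of links with
vanishing inverse moments by Damian et al.\ (2024).

\begin{lem}
\label{lem:sweep}
Prescribe a direction, increasing or decreasing, for each $i$. There are
bi-Lipschitz bijections $\psi_i:I_i\to[0,1]$ with these directions such that
\[
\sum_{i=1}^{2q}(-1)^i\int_{I_i}z^lF\{\psi_i(z)\}f_i(z)\,dz=0
\]
for every bounded measurable $F$ and every $0\le l\le2q-2$.
\end{lem}

\begin{proof}
Let $\beta$ be the distribution function of $b$. According to the direction,
let $\zeta_i(u)$ be $2i+\beta^{-1}(u)$ or $2i+1-\beta^{-1}(u)$. Then $\zeta_i$
maps the measure $c_i\,du$ on $[0,1]$ to $f_i(z)\,dz$. Consider the system
\[
c_i\,u_i'(t)=\prod_{j\ne i}\big|\zeta_i(u_i(t))-\zeta_j(u_j(t))\big|^{-1},
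\qquad u_i(0)=0.
\]
The intervals are separated, so the right sides are continuous and lie between
two positive constants. By Peano's theorem there is a solution up to the first
time $T$ at which some $u_i$ equals $1$. A divided difference on $2q$ points
annihilates polynomials of degree at most $2q-2$. Hence
\begin{equation}
\sum_i(-1)^ic_i\,u_i'(t)\,\zeta_i(u_i(t))^l=0,\qquad 0\le l\le2q-2.
\label{divided}
\end{equation}

Integrating over $[0,T]$ shows that the part of $\sum_i(-1)^if_i$ traversed by
time $T$ annihilates these polynomials. So does the remaining part. The
remaining part lives on at most $2q-1$ of the intervals and has constant sign
on each. A polynomial of degree at most $2q-2$, with its zeros in the gaps,
has the same signs. The remaining part must therefore vanish, which means that
$u_i(T)=1$ for every $i$.

Define $\psi_i$ by $\psi_i\{\zeta_i(u_i(t))\}=\beta^{-1}(t/T)$. Multiplying
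(\ref{divided}) by $F\{\beta^{-1}(t/T)\}$ and integrating gives the identity.
Up to an isometry of its domain, $\psi_i=\beta^{-1}\circ\gamma\circ\beta$,
where $\gamma=u_i^{-1}/T$ is an increasing bi-Lipschitz bijection of $[0,1]$.
Now $\beta'(\beta^{-1}(u))$ is comparable to $\{u(1-u)\}^{1/2}$, and
$\gamma(u)\{1-\gamma(u)\}$ is comparable to $u(1-u)$. By the chain rule,
$|\psi_i'|$ lies between two positive constants.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:idenmono}.}\\
(a) Each $\mu_l$ is supported on finitely many horizontal segments. By Lemma
\ref{lem:heat}(i), $\mu_l=0$ for $l\le2q-1$. So $U$ has the same law in both
models, and $E(Z^l\mid U)$ is the same for $l\le2q-1$.

Under $\theta$, the law of $Z$ given $U=u$ has at most $q$ atoms. List them as
$z_1(u),\ldots,z_q(u)$, with repetitions if necessary. The polynomial
$Q_u(z)=\prod_i\{z-z_i(u)\}^2$ is monic of degree $2q$, and has conditional
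mean zero under $\theta$. Therefore
\[
0\le E_{\tilde\theta}\{Q_U(Z)\mid U\}
=E_{\tilde\theta}(Z^{2q}\mid U)-E_\theta(Z^{2q}\mid U).
\]
The right side has mean zero, since $Z$ is standard normal in both models.
Hence the conditional law under $\tilde\theta$ is also carried by the points
$z_i(u)$. The moments of order at most $q-1$ determine the weights, so
$G_{\tilde\theta}=G_\theta$.

(b) In all examples the variances lie in $[1,3/2]$, and the models belong to
$\cM_{k,q}(H)$ for large $H$. By Lemma \ref{lem:heat}(i), they have a SIR
signal as soon as $E(Z\mid U)$ is not almost surely zero.

\emph{The case $q=1$.} Let $\pi_j=1/k$, $m_j=\Phi$ and $v_j=1+j/(2k)$. Obtain
$\tilde\theta$ by reflecting component 1 only. The law of $Y$ does not change.
Components 1 and 2 have the same direction in $\theta$ and opposite directions
in $\tilde\theta$, so $W(\theta,\tilde\theta)>0$. In both models
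$E(Z\mid U)=Z$.

For $q\ge2$ it suffices to use $q$ components of variance $1$. The other $k-q$
components can be given proportion zero, mean $\Phi$ and distinct variances in
$(1,3/2]$. We identify $U$ with its first coordinate.

\emph{The case $q=2$.} Take nonzero smooth functions $g$ and $g_0$ bounded by
$1/2$. Let $g$ be even and supported in $1\le|z|\le2$, with
$\int_1^2zg(z)\phi(z)\,dz=0$. Let $g_0\ge0$ be supported in $[3,4]$. Put
\[
A_\pm(z)=\int_0^zs\{1\pm g(s)\}\phi(s)\,ds,\qquad
w_\pm(z)=\operatorname{sign}(z)A_\pm(z)^{1/2}.
\]
The functions $w_\pm$ are odd and bounded, satisfy $c\phi\le w_\pm'\le C$, and
coincide outside $1<|z|<2$. Define $\theta$ by
\[
\pi_1=(1+g_0+g)/2,\qquad \pi_2=1-\pi_1,\qquad m_1=w_+,\qquad m_2=-w_-,
\]
and obtain $\tilde\theta$ by replacing $g$ with $-g$.

The two mixing laws coincide outside $\{1<|Z|<2\}$. On that set they are
reflections of each other. Hence $\mu_0=\mu_2=0$. For bounded $F$, the
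expectation $E_\theta\{ZF(U)\one(1<|Z|<2,\,U>0)\}$ equals
\[
\frac12\int_1^2F(A_+^{1/2})\,dA_+-\frac12\int_1^2F(A_-^{1/2})\,dA_-=0,
\]
since $A_+=A_-$ at both endpoints. The same holds on $U<0$, and for
$\tilde\theta$. Hence $\mu_1=0$, and the models agree to order $2$.

The probability $P(U>0\mid Z=z)$ separates $\theta$ from $\tilde\theta$ where
$g(z)\ne0$, and from $\tilde\theta^-$ where $g_0(z)\ne0$. Finally,
$E\{Z\one(U>0)\}=\frac12\int zg_0\phi>0$.

\emph{The case $q\ge3$.} Let $J_j=[4j-9/4,\,4j+5/4]$ for $j=1,\ldots,q$. These
intervals are disjoint, and $J_j$ contains $I_{2j-1}$ and $I_{2j}$ in its
interior. Write $j^+=j+1$ for $j<q$, and $q^+=1$. In both models, the $j$th
mean will cross $[0,1]$ over $J_j$ and cross $[3,4]$ over $J_{j^+}$. It will be
increasing for $j<q$ and decreasing for $j=q$.

Apply Lemma \ref{lem:sweep} twice. Let the maps $\psi_i$ be decreasing exactly
on the two intervals in $J_q$, and let the maps $\chi_i$ be decreasing exactly
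on the two intervals in $J_1$. Set
\begin{align*}
m_j&=\psi_{2j-1}\ \text{on }I_{2j-1}, &
m_j&=3+\chi_{2j^+}\ \text{on }I_{2j^+},\\
\tilde m_j&=\psi_{2j}\ \text{on }I_{2j}, &
\tilde m_j&=3+\chi_{2j^+-1}\ \text{on }I_{2j^+-1}.
\end{align*}
Give both functions the values $-1/2$ and $3/2$ at the endpoints of $J_j$, and
$5/2$ and $9/2$ at the endpoints of $J_{j^+}$, in the order required by their
direction. Interpolate linearly, and continue by a constant plus or minus
$\Phi$ on the two unbounded pieces. The resulting functions satisfy (C1) and
(C5) for large $H$, and $m_j=\tilde m_j$ outside $J_j\cup J_{j^+}$.

Each $J_i$ is used by only two components, and $q\ge3$. Hence there are
Lipschitz functions $\omega_j\ge0$ with $\sum_j\omega_j=1$ and $\omega_j=0$ on
$J_j\cup J_{j^+}$. With $f_*=\phi-\sum_if_i$, define
\[
\pi_j\phi=\omega_jf_*+f_{2j-1}+f_{2j^+},\qquad
\tilde\pi_j\phi=\omega_jf_*+f_{2j}+f_{2j^+-1}.
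\]
Both sets of proportions are Lipschitz and sum to one. The parts $\omega_jf_*$
contribute equally to the two mixing laws. For $l\le2q-2$, Lemma
\ref{lem:sweep} gives
\[
\int F\,d\mu_l=-\sum_i(-1)^i\int z^lF(\psi_i)f_i
+\sum_i(-1)^i\int z^lF(3+\chi_i)f_i=0.
\]
So the models agree to order $2q-2$.

The event $U\in[0,1]$ has positive probability. On it, $Z$ lies in the
odd-numbered intervals under $\theta$, in the even-numbered intervals under
$\tilde\theta$, and on the negative half-line under $\tilde\theta^-$. Thus
$W(\theta,\tilde\theta)>0$. It also follows that $E(Z\mid U)>0$ on this event
under $\theta$ and $\tilde\theta$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:idenvar}.}\\
(a) The ranges of the $v_j$ are disjoint open intervals, and each $v_j$ has a
continuous inverse. Except at finitely many levels, a horizontal line therefore
meets the support of $U$ in at most one point. By (ii), the variance coordinate
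of $U$ has a bounded density. This holds in both models, so Lemma
\ref{lem:heat}(ii) gives $\mu_0=0$.

The measure $\mu_1$ is now supported on the common support of $U$, and Lemma
\ref{lem:heat}(i) gives $\mu_1=0$. In each model $Z$ is a function of $U$,
namely $E(Z\mid U)$. Hence $G_\theta=G_{\tilde\theta}$. Given $Z=z$, the law of
$U$ has exactly $k$ atoms, whose order by variance does not depend on $z$. So
the numbers of components agree, and the functions agree almost everywhere.
They agree everywhere by continuity.

If $a_1^\theta\equiv0$, then $\theta$ and $\theta^-$ agree to order $1$, and so
coincide up to relabeling. This is impossible for strictly monotone variance
functions with disjoint ranges.

(b) Let $\pi_j=1/k$, $m_j=0$ and $v_j=1+(j-1+\Phi)/(2k)$, and reflect component
1 only. The law of $Y$ does not change, but the direction of $v_1$ relative to
$v_2$ does. Both models have variances in $[1,3/2]$ and belong to $\cV(H)$ for
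large $H$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:mono}.}\\
We use the two arguments in the proof of Theorem \ref{thm:peak}. For (a), take
$r=2q-1$, $d=W$ and $\cT_0=\cT=\cM_{k,q}(H)$, and apply Theorem
\ref{thm:idenmono} and the pairs constructed in its proof. For (c), take $r=1$,
$d=\Delta$ and $\cT_0=\cT=\cV(H)$, and apply Theorem \ref{thm:idenvar} in the
same way.

For the upper bound in (b), take $r=2k-1$, $d=W$, $\cT_0=\cM_{k,k}(H)$ and
$\cT=\cT_0\cup\cM_{K,K}(H)$. Theorem \ref{thm:idenmono}(a) applies whatever the
value of $K$. The test that rejects when $\|\hat a-a^{\hat\theta}\|>2\eta$ then
has both error probabilities tending to zero.

For the lower bound, let $\theta$ and $\tilde\theta$ be the pair constructed for
Theorem \ref{thm:idenmono}(b) with $q=k$. Let $\bar\theta$ consist of all their
$2k$ components with halved proportions, together with $K-2k$ components of
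proportion zero, mean $\Phi$ and variance $1$. It agrees with $\theta$ to order
$2k-2$, belongs to $\cM_{K,K}(H)$, and has mixing law
$(G_\theta+G_{\tilde\theta})/2$.

Suppose that $W(\bar\theta,\theta_0)=0$ for some $\theta_0\in\cM_{k,k}(H)$. Then
the laws of $Z$ given $U$ under $\theta$ and $\tilde\theta$ are carried by a
common set of at most $k$ points. Their moments agree up to order
$2k-2\ge k-1$, so $G_\theta=G_{\tilde\theta}$. This is a contradiction. By
compactness, $W(\bar\theta,\cM_{k,k}(H))>0$, and $\bar\theta$ lies in the
alternative for small $\eps$. Theorem \ref{thm:general}(b), with $r=2k-1$, shows
that no test has both errors at most $0.1$ when $n\le cp^{1-1/(2k)}$ and $c$ is
small. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Aragam, B. and Yang, R. (2023). Uniform consistency in
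nonparametric mixture models. \emph{Annals of Statistics} 51.
arXiv:2108.14003.

Arias-de-Reyna, J., Ball, K. and Villa, R. (1998). Concentration of the
distances in finite dimensional normed spaces. \emph{Mathematika} 45.

Bellec, P. C. (2022). Observable adjustments in single-index models for
regularized M-estimators. arXiv preprint.

Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of
unknown Gaussian distributions. \emph{Annals of Probability} 13.

Cook, R. D. and Weisberg, S. (1991). Discussion of Li (1991). \emph{Journal of
the American Statistical Association} 86.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024).
Computational-statistical gaps in Gaussian single-index models.
arXiv:2403.05529.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models.
\emph{Biometrika} 101.

Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression
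models. \emph{Journal of the American Statistical Association} 108.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data
regime. \emph{Advances in Neural Information Processing Systems} 31.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association} 86.

Lin, Q., Zhao, Z. and Liu, J. S. (2018a). On consistency and sparsity for
sliced inverse regression in high dimensions. \emph{Annals of Statistics} 46.

Lin, Q., Zhao, Z. and Liu, J. S. (2018b). Global testing under the sparse
alternatives for single index models. arXiv:1805.01820.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Annals
of Statistics} 17.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum
Wasserstein deconvolution. \emph{Information and Inference} 8.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index
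models: link estimation and marginal inference. arXiv:2404.17812.

Strassen, V. (1965). The existence of probability measures with given
marginals. \emph{Annals of Mathematical Statistics} 36.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of
Mathematical Statistics} 34.

Xiang, S. and Yao, W. (2016). Mixture of regression models with single-index.
arXiv:1602.06610.

Xiang, S., Yao, W. and Yang, G. (2019). An overview of semiparametric
extensions of finite mixture models. \emph{Statistical Science} 34.
arXiv:1811.05575.

Yin, X. and Cook, R. D. (2003). Estimating central subspaces via inverse third
moments. \emph{Biometrika} 90.
\par\endgroup

\end{document}
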